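# Short Proofs for Congestion-Minimizing Network Update

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zheng, Xu, Chen, Dai and Wu plan a network update by rounding a linear program. Their main theorem states that, in a network of $k$ switches whose optimal congestion $\mu^*$ exceeds 1, a transition of the rounded plan has congestion $O(\log k)\mu^*$ with probability $1-1/k^2$. We derive the sharper bound $O(\log k/\log\log k)\mu^*$, for the same algorithm and probability, from a one-line recursion due to Arratia and Baxendale. The bound assumes that no unsplittable flow alone can load a link beyond $\mu^*$ times its capacity, which is automatic for equal capacities. The printed theorem omits such a condition, and we show that it is false without one. After a path-pruning step, the bound holds for every instance. We also give a short proof that their greedy algorithm, with its comparison value reset at each stage, is a 3-approximation in every topology.

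**Index Terms**—SDN, network update, transient congestion, randomized rounding.

## 1 Introduction

When the controller of a software defined network (SDN) changes the routing, switches apply the change at different times. For a while, a link may carry both the traffic that is leaving it and the traffic that is arriving. Passing through intermediate routings can reduce this transient congestion.

Zheng et al. [1] formalize the choice of these routings as the minimum congestion update problem (MCUP). Their main guarantee [1, Theorem 3] is a logarithmic bound for randomized rounding. The usual proof of such a bound estimates an exponential moment of each link load, converts it to a Chernoff bound, and then tunes the deviation parameter. None of these steps is needed.

This paper makes three contributions. First, we prove the rounding theorem using only linearity of expectation, independence and a union bound. The probability that a normalized load reaches $t$ is at most $1/t$ times the probability that it reaches $t-1$, and this one inequality gives the result. It covers unequal demands, splittable flows and the two fixed end stages together. It also gains a factor of $\log\log k$ over the bound in [1].

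Second, we correct the hypothesis. Rounding theorems customarily assume that an unsplittable demand fits on every link it may use. The statement in [1] does not say this, and taken literally it can fail with probability one. We prove the bound under a weaker condition than the customary one. We also prove it for all instances once paths that are too thin have been discarded.

Third, we simplify the guarantees for the greedy algorithm, stated in [1, Theorems 5 and 6] as $O(\log k)$ in general and 4 in fat-trees. One deterministic argument gives ratio 3 in all topologies. It requires the algorithm's comparison value to be initialized at each stage, whereas the printed pseudocode initializes it once. Without this reset, the ratio can be unbounded.

We review earlier work in §2 and set up the problem in §3. The main proof is in §4, the greedy algorithm is treated in §5, and §6 concludes. Appendix A shows the limits of the statements.

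## 2 Related Work

We discuss network update first and tail bounds second.

SWAN [2] and zUpdate [3] compute multi-stage updates that avoid congestion. Zheng et al. [1] fix the number of stages and minimize the congestion. The model and both algorithms below are theirs. Their proof of Theorem 3 is in an appendix that was not available to us, so our comparison is with the standard arguments. Henzinger et al. [4] observe, in a related model, that doubling the capacities makes every update schedule valid. Inequality (3) below is that observation applied to MCUP.

Randomized path rounding is due to Raghavan and Thompson [5]. Its Chernoff-based analysis is textbook material [6], and the order $\log k/\log\log k$ is classical for static routing. For unit demands, one can instead take a union bound over sets of $t$ flows, as for balls and bins [7, §4.2.1]. That count does not apply directly to unequal demands. The recursion we use is due to Arratia and Baxendale [8, Lemma 2.1 and Proposition 5.1], who build on the size bias method of Ghosh and Goldstein [9]. We claim no new tail inequality. We apply theirs to MCUP and prove the case we need directly, without couplings.

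## 3 An Optimization Framework

### 3.1 A Motivating Example

Join two switches by $m+2$ disjoint two-hop paths, where $m\ge4$, so that there are $k=m+4$ switches. Paths $A$ and $B$ have capacity 1. The other $m$ paths are *thin* and have capacity $2/m$. Two unsplittable flows of demand 1 start on $A$ and $B$. They must exchange places using one intermediate stage.

The thin paths together have just enough room for both flows, so a linear program parks the flows there. Rounding then forces a whole flow onto one thin path. Any bound for rounding must therefore account for the size of a single flow relative to a link. Proposition 1 makes this precise.

### 3.2 Network Model

The network is a directed graph $G=(V,E)$ with $k$ switches, $|E|\le k^2$ links, and capacities $C_e>0$. The nonempty flow set $F$ consists of unsplittable flows $F_{sp}$ and splittable flows $F_{mp}$. Flow $f$ has a demand $d^f>0$ and a set $P(f)$ of loop-free paths between its two distinct endpoints.

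A *routing* $x$ gives each flow $f$ a probability distribution $(x_{f,p})_{p\in P(f)}$. It is *integral* if every unsplittable flow uses a single path. For any nonnegative vector $x$, put

$$\ell_e(x)=\sum_{f\in F}\frac{d^f}{C_e}\sum_{p\in P(f):\,e\in p}x_{f,p},\qquad \phi(x)=\max_{e\in E}\ell_e(x).$$

The transition from $x$ to $y$ has congestion $\phi(x\vee y)$, where $\vee$ is the coordinatewise maximum. Since $\phi$ is monotone and subadditive,

$$\max\{\phi(x),\phi(y)\}\le\phi(x\vee y)\le\phi(x)+\phi(y).\tag{1}$$

### 3.3 Problem Formulation

**Problem 1 (MCUP).** Given the number of stages $n$ and integral routings $x^1,x^n$, choose integral routings $x^2,\dots,x^{n-1}$ to

$$\text{minimize}\quad\max_{1\le s<n}\phi(x^s\vee x^{s+1}).\tag{2}$$

This is program (1) of [1]. Let $\mu^*$ be its optimum. Dropping integrality gives a linear program (LP). Let $\tilde x$ be any optimal solution of the LP and $\tilde\mu\le\mu^*$ its value. By (1), $\phi(\tilde x^s)\le\tilde\mu$ in every stage $s$.

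Put $\theta=\max\{\phi(x^1),\phi(x^n)\}$. By (1), every plan has congestion at least $\theta$, and the plan $x^2=\dots=x^n$ has congestion at most $2\theta$. Thus

$$\theta\le\tilde\mu\le\mu^*\le2\theta.\tag{3}$$

In particular, updating in one shot is already a 2-approximation. The theorems of [1] concern specific algorithms, however, so they need the separate arguments that follow.

## 4 The Rounding Algorithm

We restate Algorithm 1 of [1].

> **Algorithm 1: Randomized Rounding**
>
> In every intermediate stage $s$, each unsplittable flow $f$ independently chooses one path, taking $p$ with probability $\tilde x^s_{f,p}$. Splittable flows and the two end stages keep their values from $\tilde x$. Output the resulting plan $\hat x$.

The output is always feasible, and $\mathbb E\,\hat x=\tilde x$.

**Definition 1.** Let $b$ be the largest ratio $d^f/C_e$ over unsplittable flows $f$ and links $e$ on paths in $P(f)$, with $b=0$ if there are no such flows. Let $M=\max\{\tilde\mu,b\}$.

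**Theorem 1.** *For every instance, every $s<n$ and every integer $t\ge1$,*

$$\Pr\big[\phi(\hat x^s\vee\hat x^{s+1})\ge 2tM\big]\le \frac{2k^2}{t!}.$$

*In particular, if $b\le\mu^*$, the transition from stage $s$ to $s+1$ has congestion $O(\log k/\log\log k)\,\mu^*$ with probability at least $1-1/k^2$.*

*Proof:* Fix a stage $r$ and a link $e$. Write $L=\ell_e(\hat x^r)/M=\sum_f X_f$, where $X_f$ is the contribution of flow $f$. The $X_f$ are independent and nonnegative, and $\mathbb EL=\ell_e(\tilde x^r)/M\le1$. Moreover $X_f\le1$: an unsplittable flow contributes at most $b/M$, and a splittable flow contributes a constant, which is at most $\mathbb EL$.

Hence $L\ge t$ implies $L-X_f\ge t-1$, an event independent of $X_f$. Therefore

$$t\Pr[L\ge t]\;\le\;\sum_f\mathbb E\big[X_f\mathbf 1_{\{L\ge t\}}\big]\;\le\;\sum_f\mathbb E[X_f]\,\Pr[L-X_f\ge t-1]\;\le\;\Pr[L\ge t-1].$$

By induction, $\Pr[L\ge t]\le1/t!$.

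By (1), congestion at least $2tM$ requires $L\ge t$ on some link in stage $s$ or $s+1$. There are at most $2k^2$ such pairs of a link and a stage, which proves the first claim. If $b\le\mu^*$, then $M\le\mu^*$. Take the least $t$ with $t!\ge2k^4$. Since $t!\ge(t/2)^{t/2}$, this $t$ is $O(\log k/\log\log k)$. □

The condition $b\le\mu^*$ holds in each of the following cases.

- **The optimum satisfies $\mu^*>1$, and each unsplittable flow fits on the links it may use.** Then $b\le1<\mu^*$. This gives Theorem 3 of [1] under the customary assumption.
- **All capacities are equal**, as in every network evaluated in [1]. Each unsplittable flow crosses some link in full in stage 1, so $b\le\phi(x^1)\le\mu^*$. No assumption on the demands or on $\mu^*$ is needed.

A union bound over all stages, with $t!\ge nk^4$, covers all transitions at once. The order of the bound is unchanged when $n$ is polynomial in $k$. Appendix A shows that this order is tight, and that the simultaneous bound needs a restriction on $n$.

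The condition $\mu^*>1$ alone is not enough.

**Proposition 1.** *In the example of §3.1, $\mu^*=2$. For every optimal LP solution and all random choices, both transitions produced by Algorithm 1 have congestion at least $\frac{k-4}{4}\mu^*$.*

*Proof:* Suppose a flow puts weight $w>0$ on $A$ or $B$ in stage 2. The other flow fills that path in stage 1 or stage 3, so some transition has congestion at least $1+w$. Spreading both flows evenly over the thin paths gives congestion 1. Hence every LP optimum uses only thin paths in stage 2, and every rounding has $\phi(\hat x^2)\ge m/2$. By (1), both transitions have at least this congestion.

An integral plan has congestion at least 2 if it uses $A$ or $B$ in stage 2, and at least $m/2\ge2$ otherwise. Since $\theta=1$, inequality (3) gives $\mu^*=2$. □

Discarding such paths in advance removes the need for any hypothesis.

**Corollary 1.** *For each unsplittable flow $f$, delete from $P(f)$ all paths containing a link with $d^f/C_e>2\theta$. Then solve the LP and run Algorithm 1. On every instance, any given transition has congestion $O(\log k/\log\log k)\,\mu^*$ with probability at least $1-1/k^2$.*

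*Proof:* By (1) and (3), an optimal plan uses no deleted path, so $\mu^*$ is unchanged. Now $M\le2\theta\le2\mu^*$. Apply the first claim of Theorem 1 with the same $t$. □

## 5 The Greedy Improvement Algorithm

The greedy step of [1] can be analyzed without Theorem 1 and without any property of the topology.

### 5.1 Algorithm Design

Algorithm 2 is Algorithm 3 of [1] with the initialization $\lambda=\infty$ moved inside the loop over stages. The two agree when there is one intermediate stage.

> **Algorithm 2: Greedy Improvement**
>
> Let $x$ be the output of Algorithm 1. For $s=n-1$ down to $2$:
>
> 1. Set $\lambda=\infty$ and $\tau=\phi(\tilde x^s\vee\tilde x^{s+1})$.
> 2. Take the flows $f\in F_{sp}$ in turn. For each $p\in P(f)$:
>    - Let the *trial* $y$ be $x^s$ with $f$ placed on $p$. Its *score* is $|\phi(y\vee x^{s+1})-\tau|$.
>    - Accept $y$ if its score is below $\lambda$, or if its score equals $\lambda$ and $p$ is the path of $f$ in $x^{s+1}$.
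>    - On acceptance, set $x^s=y$ and set $\lambda$ to its score.

Within a stage, $\lambda$ is the least score seen so far. After the first trial, it is also the score of the current routing.

### 5.2 Approximation Ratio

**Lemma 1.** *When stage $s$ is finished, either $\phi(x^s\vee x^{s+1})\le2\tilde\mu$, or every unsplittable flow has the same path in stages $s$ and $s+1$.*

*Proof:* If some trial has $\phi(y\vee x^{s+1})\le\tau$, its score is at most $\tau$. So is the final score, and thus $\phi(x^s\vee x^{s+1})\le2\tau\le2\tilde\mu$.

Otherwise every trial has score $\phi(y\vee x^{s+1})-\tau$. Placing $f$ on its path $q$ in $x^{s+1}$ adds nothing to $y\vee x^{s+1}$. With the other flows fixed, $q$ therefore scores no worse than any other placement of $f$. The tie rule ensures that $q$ is accepted and that no later path replaces it. □

**Theorem 2.** *On every instance and for every outcome of the rounding, Algorithm 2 returns a plan with congestion at most $3\tilde\mu\le3\mu^*$.*

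*Proof:* Write the output as $x^s=u^s+w^s$, where $u^s$ holds the unsplittable coordinates and $w^s$ the splittable ones. The latter still have their LP values, so $\phi(w^s\vee w^{s+1})\le\tilde\mu$. Starting from $\phi(u^n)\le\tilde\mu$, Lemma 1 and downward induction give $\phi(u^s)\le2\tilde\mu$ for all $s\ge2$.

For $2\le s<n$, Lemma 1 says that either the transition has congestion at most $2\tilde\mu$, or

$$x^s\vee x^{s+1}=u^{s+1}+(w^s\vee w^{s+1}).$$

For $s=1$, the equality $x^1=\tilde x^1$ gives, coordinatewise,

$$x^1\vee x^2\le u^2+(\tilde x^1\vee\tilde x^2).$$

In both displays, $\phi$ of the right side is at most $2\tilde\mu+\tilde\mu$. □

*Remark.* Definition 2 of [1] can also be read as taking each flow's maximum link by link instead of path by path. That measure of a transition lies between $\max\{\phi(x),\phi(y)\}$ and $\phi(x\vee y)$. If the algorithm uses it, Lemma 1 holds for that measure with the same proof. The first alternative then bounds both stages by $2\tilde\mu$, and hence $\phi(x^s\vee x^{s+1})$ by $4\tilde\mu$. The other cases are unchanged, so this reading gives ratio 4 for objective (2) in every topology.

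## 6 Conclusion

The rounding theorem for MCUP follows, with a sharper bound, from the inequality $t\Pr[L\ge t]\le\Pr[L\ge t-1]$. It needs a limit on the load of a single flow, which either equal capacities or path pruning supplies. With its comparison value reset at each stage, the greedy algorithm has a constant ratio in every topology, because each stage either comes close to the LP value or copies the next stage's paths.

## Appendix A: Limits of the Statements

This appendix is not used in the proofs above. It relies on one classical fact [10]: if $m$ balls are thrown independently and uniformly into $m$ bins, the fullest bin holds $(1+o(1))\ln m/\ln\ln m$ balls with probability $1-o(1)$.

Take a fat-tree with $4m$ pods and unit capacities, so that $k=20m^2$. Two edge switches in one pod are joined by $2m$ disjoint two-hop paths. Let these be the candidate paths of $2m$ unsplittable unit flows. The initial and final routings coincide and put two flows on each of the first $m$ paths. Then $b=1$ and $\tilde\mu=\mu^*=2$.

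One optimal LP solution spreads every flow uniformly over the other $m$ paths in every intermediate stage. On this input, Algorithm 1 throws $2m$ balls into $m$ bins in each such stage. This has three consequences.

1. **Theorem 1 has the right order.** A given intermediate stage has congestion $\Omega(\log k/\log\log k)$ with probability $1-o(1)$.

2. **No $O(\log k)\mu^*$ bound holds for all transitions at once if $n$ is unrestricted.** Each intermediate stage independently puts all flows on one path with probability $m^{1-2m}$. For fixed $m$ and $n\to\infty$, some stage does so with probability tending to 1. Its congestion is $2m=\Theta(\sqrt k)\,\mu^*$.

3. **Algorithm 2 needs the reset.** Let $n=4$ and initialize $\lambda$ only once. Both intermediate stages have $\tau=2$. After stage 3, Lemma 1 gives $2\le\phi(x^3\vee x^4)\le4$, so $\lambda\le2$. If stage 2 has six or more flows on one path, every trial there scores at least 3 and is rejected. With probability $1-o(1)$, stage 2 therefore keeps its congestion of $\Omega(\log k/\log\log k)$.
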